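# A Short Proof that LSH-Routed Networks Learn Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsely activated networks hold many parameters and use few of them on any one input. Baykal, Dikkala, Panigrahy, Rashtchian and Wang showed that such a network, routed by locality sensitive hashing (LSH), learns Lipschitz functions on an unknown low-dimensional subspace to uniform error. We give a simpler proof with the same hash family. Each training label is written to all buckets near its own, so every bucket that a test point can reach has a guaranteed chance of receiving a random label. This one estimate gives the table size by double counting and the sample size by a union bound. The proof needs no cover of the input domain and no nearest neighbor search.

## 1 Introduction

Mixture of Experts models save computation by sending each input to a small part of a large network [5, 13]. It is natural to ask what this restriction costs in accuracy. Baykal et al. [2] studied the extreme case in which the router is a random LSH function and each expert is one number. Their main theorem [2, Theorem 4.1] says that this model learns any Lipschitz function on a $k$-dimensional section of $[-1,1]^d$. The table and sample sizes are exponential only in $k$, and inference takes time roughly $dk$.

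The difficulty is that the error must be small at *every* input. Random hyperplanes can cut out tiny buckets that contain no training point. The proof in [2] therefore has two cases. Occupied buckets are handled by a bound on their diameter. For empty buckets, the proof takes a cover of the domain, bounds its size, and shows by coupon collecting that the samples are dense. It then calls an approximate nearest neighbor search at test time and bounds the additional error. A separate argument counts the buckets.

**Our Results.** We prove the theorem (Theorem 3.1) with a training rule that leaves no relevant bucket empty. Each sample writes to at most $M=2^{O(k)}$ buckets. Each bucket that meets the domain, however small, is written by a random sample with probability at least some $p$. Hence there are at most $M/p$ such buckets, and about $p^{-1}\log(M/p)$ samples fill them all.

The cover, the search procedure, the second error analysis and the separate bucket count all disappear. What remains is a lemma with three short parts. Like [2], we use the conditioning of a Gaussian matrix. We need both the upper and the lower bound, and we include the textbook proof.

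The argument also supplies two details. It gives the table size with exponent exactly $k$, as the theorem asserts, whereas the count in [2, Lemma 4.2] has exponent $O(k)$. Its running time covers every test point, whereas the calculation in [2] omits the nearest neighbor search.

**Related Work.** The theorem and the use of the least singular value to control bucket diameters come from [2], and we know of no later simplification. The hash family is due to Datar et al. [4]. Jacques [10] also studies the diameters of its cells.

Storing a point in all nearby grid cells is the *bucketing method* of Indyk and Motwani [9, 7], who also showed that the number of such cells is singly exponential in the dimension. Anagnostopoulos, Emiris and Psarros [1] combine a query-side version with random projections. Liu et al. [11] precompute answers for empty grid cells. Shrinking a convex body toward a point to bound the mass near that point is folklore, and our double count is a version of the usual packing argument. Reznikov and Saff [12] and Dasgupta and Tosh [3] use similar mass bounds for random coverings and for sparse random representations. Our contribution is to combine these ideas so that one estimate replaces most of the earlier proof.

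## 2 Preliminaries

Let $V\subseteq\mathbb R^d$ be an unknown linear subspace of dimension $k\ge1$, and put $\Gamma=V\cap[-1,1]^d$. This set is convex and has diameter at most $2\sqrt d$. Let $\mathcal D$ be normalized $k$-dimensional volume on $\Gamma$. Norms are Euclidean unless marked otherwise.

The target $f:[-1,1]^d\to\mathbb R$ is $L$-Lipschitz. A learner receives pairs $(x_j,f(x_j))$ for independent $x_1,\dots,x_n\sim\mathcal D$. It must return $\hat f$ with $\sup_{x\in\Gamma}|\hat f(x)-f(x)|\le\epsilon$. We write
$$R=\max\{1,\;L\sqrt d/\epsilon\}.$$
Arithmetic operations, floors and comparisons have unit cost.

### 2.1 Hash-based Routing

**Euclidean LSH [4].** Draw $A\in\mathbb R^{D\times d}$ with independent standard normal entries, and draw $b$ uniformly from $[0,w]^D$. The bucket of $x$ is
$$h(x)=\left\lfloor \frac{Ax+b}{w}\right\rfloor\in\mathbb Z^D,$$
where the floor is taken in each coordinate. We use only the following standard property of the draw.

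**Fact 2.1.** *If $D\ge300k$, then with probability at least $0.9$,*
$$\tfrac12\sqrt D\,\|v\|\le\|Av\|\le2\sqrt D\,\|v\|\qquad\text{for all }v\in V.\tag{1}$$

### 2.2 The Learner

Set
$$D=300k,\qquad w=\frac{\sqrt d}{6R},\qquad M=12^D,\qquad p=(24R)^{-k},\qquad n=\left\lceil\frac1p\ln\frac{10M}{p}\right\rceil.$$
Call $z,z'\in\mathbb Z^D$ *neighbors* if $\|z-z'\|\le2\sqrt D$. Let $N(z)$ be the set of neighbors of $z$, including $z$ itself.

**Training.** Start with an empty table $T$. For each sample $x_j$ and each $z\in N(h(x_j))$, set $T[z]=f(x_j)$, overwriting any earlier value.

**Prediction.** Return $\hat f(x)=T[h(x)]$, or $0$ if there is no such entry.

The output is a Euclidean LSH model in the sense of [2], with one table and one constant per bucket. The router is independent of $V$ and of the data, and each input activates a single learned value.

## 3 LSH Models Learn Lipschitz Functions with One Lookup

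We now state the theorem of Baykal et al. The proofs are in Appendix A.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $k$-dimensional subspace $V$, every $L$-Lipschitz $f$ and every $\epsilon>0$, the learner above uses*
$$n=O\big(k\,(24R)^k\log(2R)\big)$$
*samples, and with probability at least $0.8$:*

1. *$|\hat f(x)-f(x)|\le\epsilon$ for all $x\in\Gamma$;*
2. *the table has at most $(CR)^k$ entries, including one for every bucket that meets $\Gamma$;*
3. *a forward pass takes time $O(dk\log(2R))$.*

The idea is to look at the neighborhood of a bucket. A single bucket may have arbitrarily small probability. Its neighborhood has probability at least $p$, even at a corner of $\Gamma$, and is still small enough that any label from it is accurate.

**Lemma 3.2.** *If $A$ satisfies (1), then for every $b$ the following hold.*

- *(a) $|N(z)|\le M$ for every $z\in\mathbb Z^D$.*
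- *(b) If $x,y\in\Gamma$ and $h(x),h(y)$ are neighbors, then $L\|x-y\|\le\epsilon$.*
- *(c) $\Pr_{y\sim\mathcal D}[z\in N(h(y))]\ge p$ for every $z\in h(\Gamma)$.*

**Comparison with the original statement.** In [2], the table size is printed as $O(L\sqrt d^{\,k}/\epsilon^k)$, and the sample size is larger by a factor $k\log(L\sqrt d/\epsilon)$. The proof there obtains the sample size with $(cL\sqrt d/\epsilon)^k$ in place of $L\sqrt d^{\,k}/\epsilon^k$, for a large constant $c$. We read both bounds in this way. For fixed $k$, the factor $c^k$ is absorbed by the $O(\cdot)$.

Both parts of this reading are needed. Multiplying $f$, $L$ and $\epsilon$ by a common factor leaves the problem unchanged, so $L$ belongs inside the power. Appendix B shows that, uniformly in the parameters, no learner meets the sample bound with $c=1$. We write $\log(2R)$ only so that the bounds remain meaningful when $L\sqrt d/\epsilon$ is near or below $1$.

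**Unknown dimension.** As in [2], it is enough to know some $k'$ with $k\le k'\le d$. Run the learner with $k'$ in place of $k$. Fact 2.1 still applies and $p$ only decreases, so the theorem holds with $k'$ in the bounds.

## 4 Conclusion

Writing each label to neighboring buckets reduces the LSH learning theorem to a double count and a union bound. We chose constants to keep the proof short, and the resulting $C=24\cdot144^{300}$ has no practical significance. It would be interesting to find the smallest base that a data-independent router can achieve.

## A Proof of the Main Upper Bound

### A.1 Proof of the Theorem and the Lemma

*Proof of Theorem 3.1.* Fix $A$ satisfying (1), fix $b$, and let $Z=h(\Gamma)$.

**Table size.** Sum Lemma 3.2(c) over $z\in Z$ and apply (a):
$$p\,|Z|\le\sum_{z\in Z}\Pr_{y\sim\mathcal D}[z\in N(h(y))]=\mathbb E_{y\sim\mathcal D}\,|Z\cap N(h(y))|\le M.$$
Every key in the table is a neighbor of an element of $Z$. The table therefore has at most $M|Z|\le M^2/p=(CR)^k$ entries, where $C=24\cdot144^{300}$.

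**Samples.** By (c), the probability that some $z\in Z$ is never written is at most
$$|Z|(1-p)^n\le (M/p)\,e^{-pn}\le0.1.$$
The stated bound on $n$ follows from $\ln(10M/p)=O(k\log(2R))$.

**Error.** Suppose all of $Z$ is written, and let $x\in\Gamma$. Then $\hat f(x)=f(x_j)$ for some sample with $h(x)\in N(h(x_j))$. By (b),
$$|\hat f(x)-f(x)|\le L\|x_j-x\|\le\epsilon.$$

**Time.** Computing $h(x)$ takes $O(dk)$ operations. Keep the keys in lexicographic order. Binary search then locates $h(x)$ with $O(k\log(2R))$ key comparisons, each costing $O(k)$. Since $k\le d$, the total is $O(dk\log(2R))$.

By Fact 2.1, all these conclusions hold with probability at least $0.9\cdot0.9>0.8$. ∎

*Proof of Lemma 3.2.* (a) If $\|s\|\le2\sqrt D$, then $\|s\|_1\le2D$ by Cauchy–Schwarz. Since $\sum_{m\in\mathbb Z}2^{-|m|}=3$,
$$|N(z)|\le\sum_{s\in\mathbb Z^D}2^{\,2D-\|s\|_1}=4^D\,3^D=M.$$

For the other two parts, note that each coordinate of $h(x)-h(y)-A(x-y)/w$ is a difference of two fractional parts. Hence
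$$\big\|h(x)-h(y)-A(x-y)/w\big\|\le\sqrt D.\tag{2}$$

(b) If $h(x)$ and $h(y)$ are neighbors, then (2) gives $\|A(x-y)\|\le3w\sqrt D$. By (1), $\|x-y\|\le6w=\sqrt d/R$, so $L\|x-y\|\le\epsilon$.

(c) Write $z=h(x)$ with $x\in\Gamma$, and put $t=1/(24R)$. By convexity, the shrunken copy $(1-t)x+t\Gamma$ lies in $\Gamma$, so it has probability exactly $t^k=p$. Every $y$ in this copy satisfies $\|x-y\|\le2t\sqrt d=w/2$. Then (1) gives $\|A(x-y)\|/w\le\sqrt D$, and (2) gives $\|z-h(y)\|\le2\sqrt D$. ∎

### A.2 The Gaussian Estimate

For completeness, we recall the standard argument [6, Section 5.4].

*Proof of Fact 2.1.* In an orthonormal basis of $V$, the restriction of $A$ is a $D\times k$ matrix $G$ with independent standard normal entries. Let $B=G^\top G/D-I$. It suffices to show that the operator norm $\|B\|$ is at most $3/4$.

Let $S$ be a maximal $1/4$-separated set of unit vectors in $\mathbb R^k$. Comparing the volumes of balls of radii $1/8$ and $9/8$ gives $|S|\le9^k$. Choose a unit vector $u$ with $|u^\top Bu|=\|B\|$, and choose $v\in S$ within distance $1/4$ of $u$. Then
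$$|u^\top Bu-v^\top Bv|=|(u-v)^\top B(u+v)|\le\|B\|/2,$$
so $\|B\|\le2\max_{v\in S}|v^\top Bv|$.

For a fixed unit vector $v$, the quantity $v^\top Bv$ is distributed as $\chi_D^2/D-1$. The Chernoff bound states that $\Pr[|\chi^2_D/D-1|\ge\tau]\le2e^{-D\tau^2/8}$ for $0<\tau<1$ [14, Example 2.11]. Taking $\tau=3/8$ and using $D\ge300k$ gives
$$\Pr[\|B\|>3/4]\le2\cdot9^k e^{-9D/512}\le2e^{-3k}<0.1.\qquad∎$$

## B A Constant in the Base Is Necessary

This appendix supports the reading of the bounds in Section 3. It is not used in the proof of Theorem 3.1.

Take $k=d$, $L=1$ and $\epsilon=\sqrt d/1.01$. With no constant in the base, the sample bound would be $O(d\cdot1.01^d)$. Since $e^{1/72}>1.01$, the next statement rules this out.

**Proposition B.1.** *With these parameters, any learner that succeeds with probability at least $0.8$ on every $1$-Lipschitz target needs $n\ge0.6\,e^{d/72}$ samples.*

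*Proof.* Let $u=(1,\dots,1)$ and $f_\pm(x)=\pm\max\{0,\sqrt d-\|x-u\|\}$. Both functions are $1$-Lipschitz, and they differ by $2\sqrt d>2\epsilon$ at $u$.

Run the learner on both targets with the same sample points and the same internal randomness. Both runs succeed with probability at least $0.6$. This can happen only if the runs see different labels, which requires a sample within distance $\sqrt d$ of $u$.

For uniform $x\in[-1,1]^d$, the quantity $\|x-u\|^2$ is a sum of $d$ independent variables in $[0,4]$, each with mean $4/3$. Hoeffding's inequality [8] gives
$$\Pr[\|x-u\|^2\le d]\le\exp\left(-\frac{2(d/3)^2}{16d}\right)=e^{-d/72}.$$
A union bound over the samples now gives $0.6\le n\,e^{-d/72}$. ∎
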